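# Symmetrically Fair Allocations from Colorings: A Short Inductive Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of indivisible goods is symmetrically envy free up to one good (symEF1) if it is envy free up to one good however its bundles are handed out. For $n$ agents with nonnegative additive valuations, Johnston and Kazachkov showed that such a partition exists whenever a graph built from the agents' rankings is $n$-colorable. We reprove their theorem, for any number of agents and items, by deleting an agent's $n$ favorite items and applying induction. The induction hypothesis is the fairness inequality itself, and the inductive step takes one line. The proof uses no round-robin allocations, dummy items, summation over rounds, or stochastic dominance.

## 1 Introduction & Preliminaries

Imagine a food pantry that seals its parcels before learning which household will collect which one. Each household must then find *every* parcel acceptable. Johnston and Kazachkov [7] formalize this requirement as symEF1, and their main theorem gives a sufficient condition for it in terms of graph coloring. We ask how little is needed to prove that theorem.

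Our answer rests on one observation. An agent who is envy free up to one good has no envy left after receiving an extra item at least as good as everything handed out so far. If every bundle receives one such item, the agent is therefore envy free up to one good again.

### 1.1 Contributions

Section 2.1 turns this observation into an induction, from which the coloring theorem [7, Theorem 12] follows at once in Section 2.2. The proof relies on no outside result. We then recover the accompanying guarantees of [7]: balanced bundles, a sharper inequality when $n$ divides the number of items, and unconditional existence for two agents.

These statements are all known, and our contribution is the shorter derivation of the theorem. Section 3 identifies the steps it removes from earlier proofs and what it shares with them.

### 1.2 Notation

There are $n\ge 1$ agents and $m$ items, and $[m]=\{1,\dots,m\}$. Agent $i$ has value $v_i(j)\ge 0$ for item $j$. For $A\subseteq[m]$, let $v_i(A)$ be the total value of the items in $A$, and let $\bar v_i(A)$ be the largest value of an item in $A$, with $\bar v_i(\emptyset)=0$. A *partition* splits the items into $n$ possibly empty *bundles*. It is *balanced* if the bundle sizes differ by at most one.

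**Definition 1.** A partition is *symEF1* if, for every agent $i$ and all bundles $A$ and $B$,
$$v_i(A)\ \ge\ v_i(B)-\bar v_i(B).$$

**Definition 2.** List the items in nonincreasing order of value to agent $i$, breaking ties in any fixed way. Starting from the top, cut the list into consecutive blocks of $n$ items, where the last block may be shorter. These blocks are the agent's *tuples*. A partition *separates* them if no bundle contains two items of the same tuple.

### 1.3 Related Literature

Envy freeness up to one good (EF1) goes back to Lipton et al. [9] and Budish [2]. The symEF1 condition is a special case of the approximate consensus division studied by Manurangsi and Suksompong [10]. For two agents, Kyropoulou, Suksompong, and Voudouris [8, Lemma 4.1] established existence before [7], under the name Exact1 and for the larger class of responsive valuations.

The fact that separating tuples yields EF1 has been used several times. Its ancestor is the classical analysis of round robin (see, e.g., Caragiannis et al. [3]), which is also the argument closest to ours. Bu et al. [1, Theorem 4.2] use the fact to satisfy an allocator's preferences. Equbal et al. [5] and Haviv [6] combine the same blocks with graph coloring to handle conflicting items. Haviv, like Cookson, Ebadian, and Shah [4, Proposition 1], works through the stochastic-dominance version of EF1.

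## 2 Existence of SymEF1 Allocations by Induction

Definition 1 can be checked one agent at a time. We first treat a single agent, and then use a coloring to serve all agents together.

### 2.1 Deleting the First Tuple

We drop the agent's index in this subsection.

**Lemma 3.** *Let $v$ be a nonnegative additive valuation. If a partition into $n$ bundles separates the tuples of $v$, then $v(A)\ge v(B)-\bar v(B)$ for all bundles $A$ and $B$.*

*Proof.* Induct on $m$. If $m\le n$, then $B$ has at most one item, so the right-hand side is $0$.

Otherwise, the $n$ items of the first tuple lie one in each bundle. Let $a$ and $b$ be those in $A$ and $B$. Deleting this tuple leaves a smaller instance of the lemma, with bundles $A'=A\setminus\{a\}$ and $B'=B\setminus\{b\}$. No remaining item is worth more than any deleted item, so $v(a)\ge\bar v(B')$ and $v(b)=\bar v(B)$. Hence
$$v(A)\ \ge\ v(A')+\bar v(B')\ \ge\ v(B')\ =\ v(B)-\bar v(B),$$
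where the second inequality is the induction hypothesis. ∎

**Example 4.** Let $n=3$, and identify seven items with their values, so that the tuples are $\{9,8,6\}$, $\{5,4,2\}$, and $\{1\}$. They are separated by the bundles $A=\{6,2\}$, $B=\{9,5,1\}$, and $\{8,4\}$. Here $A'=\{2\}$ and $B'=\{5,1\}$, and the display reads $8\ge 2+5\ge 6=15-9$. The short tuple appears only in the base case and needs no separate treatment.

### 2.2 Passing from a Coloring to an Allocation

The *item graph* of [7] has vertex set $[m]$, and two distinct items are adjacent when they lie in the same tuple of some agent. An *$n$-coloring* gives each vertex one of $n$ colors so that adjacent vertices receive different colors.

**Theorem 5** (Johnston and Kazachkov). *For $n$ agents with nonnegative additive valuations, if the item graph is $n$-colorable, then a symEF1 partition exists. In fact, the color classes of any $n$-coloring form one.*

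*Proof.* Every tuple is a clique, so the color classes separate every agent's tuples. Apply Lemma 3 to each agent. ∎

This partition is balanced, because each class has exactly one item from each full tuple of agent 1 and at most one further item. The sharper inequality of [7, Lemma 9] also follows.

**Corollary 6.** *Suppose that valuations are nonnegative and additive, $m$ is a positive multiple of $n$, and a partition separates agent $i$'s tuples. Let $\mu=\min_{j\in[m]}v_i(j)$. Then $v_i(A)-\mu\ge v_i(B)-\bar v_i(B)$ for all bundles $A$ and $B$.*

*Proof.* Every bundle has exactly $q=m/n\ge1$ items. Subtract $\mu$ from each item's value. The values stay nonnegative and keep their order, so Lemma 3 gives
$$v_i(A)-q\mu\ \ge\ \bigl(v_i(B)-q\mu\bigr)-\bigl(\bar v_i(B)-\mu\bigr),$$
which rearranges to the claim. ∎

For completeness, we include the two-agent result [7, Corollary 13]. The parity argument is that of Kyropoulou, Suksompong, and Voudouris [8, Lemma 4.1].

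**Corollary 7.** *Any two agents with nonnegative additive valuations have a balanced symEF1 partition.*

*Proof.* Label each edge of the item graph with an agent for whom it is a tuple. An agent's tuples are disjoint, so the two labels alternate around any cycle. The graph thus has no odd cycle and is $2$-colorable. By Theorem 5 and the remark after it, the color classes are symEF1 and balanced. ∎

## 3 Relationship with Existing Proofs

We know of three earlier routes to the inequality in Lemma 3.

**Comparison with a round-robin allocation.** The proof in [7] builds an auxiliary round-robin allocation for each agent. When $n$ divides $m$, it compares the given bundles with the best and worst auxiliary bundles. It then handles general $m$ by adding dummy items [7, Lemmas 3 and 9, Corollary 10]. Our induction replaces all three stages.

It also avoids a faulty step in the June 2024 version of [7]. The last inequality in the proof of Lemma 9 there has the form $x\ge x+\delta$, where $\delta\ge0$ can be positive. For two bundles and two items worth $2$ and $1$, it can read $-1\ge0$. Corollary 6 confirms that the statement of that lemma is correct.

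**Stochastic dominance.** Haviv first shows that a separating partition satisfies an ordinal fairness condition, which compares the bundles' item counts above every threshold [6, Lemma 4.3]. Summation by parts then converts these counts into values [6, Lemma 2.3]. Our proof needs neither the intermediate notion nor the conversion, since ordinary EF1 is already strong enough to carry the induction.

**Shifting and summing.** The classical round-robin analysis adapts directly to tuples. One lists the items of two bundles by tuple as $a_1,a_2,\dots$ and $b_1,b_2,\dots$, and accounts for a short last tuple by padding it or by checking where the lists end. One then sums the inequalities $v(a_t)\ge v(b_{t+1})$.

This is the shortest earlier route, and our saving over it is modest. Unrolling the induction produces the same item comparisons, so we claim no new underlying mechanism. The gain is that our proof examines one tuple and two items, without enumerating the bundles, aligning two shifted lists, or tracking a summation range.

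The last two routes also yield ordinal dominance between bundles. That information is useful elsewhere, but Theorem 5 does not require it.

## 4 Conclusion

For nonnegative additive valuations, the coloring theorem of Johnston and Kazachkov reduces to one closure property: an agent's EF1 inequalities survive when every bundle gains an item at least as valuable as all those already present. The coloring serves only to ensure that, from each agent's point of view, the same partition can be built in this way.
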